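\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\re}{Re}

\title{Tensor spectra determine all hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
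\maketitle

\begin{abstract}
Hypergraph tensors are meant to keep the multiway information that matrices discard. We prove that, at high enough order, their eigenvalues alone keep all of it. For every $n$ and every sufficiently large $r$, the spectrum of the order $r$ nonuniform adjacency tensor determines every hypergraph on $n$ vertices up to isomorphism. The same holds for the Laplacian, signless Laplacian, and normalized Laplacian tensors, and the result appears to be new even for graphs. We show that the rightmost eigenvalues are samples of one analytic function on a lattice, and we use functional transcendence to recover the hypergraph from these unlabeled samples. We also find that the rescaled Laplacian spectral gap of a graph converges to a multiple of its edge connectivity. Our threshold for $r$ is not explicit, but for the generalized spectrum we obtain an explicit order that is polynomial in $n$ when the rank is bounded.
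\end{abstract}

\section{Introduction}

Spectral methods trade a combinatorial object for a list of eigenvalues, and with matrices a good deal can be lost in the trade. Almost every tree has a cospectral mate \cite{schwenk}, switching produces cospectral graphs in abundance \cite{gm}, and none of the standard graph matrices has a spectrum that determines every graph \cite{vdh}. Hypergraphs fare worse, because many of their matrices depend only on the weighted clique expansion or the weighted line graph. Nonisomorphic \emph{Gram mates} \cite{kirkland} agree in both.

Tensors are the usual remedy. The adjacency tensor of Banerjee, Char, and Mondal \cite{bcm} accommodates hyperedges of all sizes by repeating vertices until each hyperedge fills $r$ positions. Aksoy, Amburg, and Young \cite{aay} made this tensor usable in computation, and they showed that its eigenvector centralities tell apart a pair of Gram mates. Their example raises the question of how far the advantage over matrices extends. Centrality cannot go all the way, since every connected $d$-regular hypergraph has spectral radius $d$ and constant $H$-eigenvector centrality. Can the full spectrum?

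Earlier positive results concern special families; see the survey \cite{survey}. Bu, Zhou, and Wei \cite{bzw} showed that complete uniform hypergraphs and some close relatives are determined by their spectra. Closest to our work is that of Chen, Sun, and Bu \cite{csb}, who proposed identifying a graph from tensor spectra of growing order. They raise the order by padding each edge with new vertices. They proved that the resulting spectra, taken over all orders, determine the connected graphs of spectral radius at most $2$, and they conjectured that these spectra separate all trees. Fan, Yang, and Zheng \cite{fyz} added a class of unicyclic graphs. On the algebraic side, Galuppi, Gesmundo, Turatti, and Venturello \cite{ggtv} proved that only finitely many binary forms or ternary cubics share a characteristic polynomial. For the different notion of E-eigenvalues, switching again produces cospectral pairs \cite{aco,ak,bzw}. We know of no earlier theorem by which a tensor spectrum determines all graphs.

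In this work, we prove such a theorem for all hypergraphs. The tensor of \cite{bcm} makes sense at every order $r$ that is at least the rank, and this is how the small hyperedges of a dataset are already treated when a large one is present. We show that \emph{for every $n$ and every sufficiently large $r$, the order $r$ spectrum determines every hypergraph on $n$ vertices up to isomorphism}. No connectivity, uniformity, or genericity is assumed, and a single order suffices. The proof covers the three Laplacian tensors as well, and it also distinguishes different weightings of the same hypergraph. It does not give an explicit threshold for $r$.

The argument has two parts. First, we describe all eigenvalues within $O(1/r)$ of the right edge of the spectrum. They are indexed by a lattice, and up to exponentially small errors they are the values, at imaginary lattice points, of the Perron root of a twisted eigenproblem. Second, we show that this analytic function encodes the hypergraph. The main obstacle is that a spectrum does not say which eigenvalue belongs to which lattice point. We use Ax's theorem \cite{ax} to prove that all coincidences between two such functions are linear. This use of functional transcendence follows a pattern familiar from Pila and Zannier \cite{pz}.

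We then give three further results. One large hyperedge is enough to bring the theorem into the usual convention, where order equals rank. The spectral gap of the normalized Laplacian tensor is asymptotically given by a shortest lattice vector, which bears on a question about Cheeger inequalities in \cite{aay}. Finally, after adding a large multiple of the all-ones tensor, an explicit order that is polynomial in $n$ suffices for hypergraphs of bounded rank.

Section \ref{sec:prelims} collects definitions and cited results. Section \ref{sec:main} proves the main theorem, Section \ref{sec:use} contains the further results, and Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelims}

Throughout, $H=(V,E)$ is a hypergraph with $n$ vertices whose hyperedges have size at least $2$. Its \emph{rank} is the largest hyperedge size. We write $E(v)$ for the set of hyperedges containing $v$, and put $d(v)=|E(v)|$ and $\Vol(H)=\sum_v d(v)$. An \emph{incidence} is a pair $(v,e)$ with $v\in e$. Distinct vertices are \emph{neighbors} if they share a hyperedge, and connectivity refers to this relation. For $z\in\C^V$, let
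\[
\av{z}_e=\frac1{|e|}\sum_{v\in e}z_v,\qquad \Var_e(z)=\frac1{|e|}\sum_{v\in e}\bigl(z_v-\av{z}_e\bigr)^2 .
\]
Exponentials and absolute values of vectors are taken entrywise. For a tensor of order $r$, we always write $q=r-1$. Implied constants may depend on the hypergraphs, weights, and lattice vectors under discussion, but never on $r$.

\begin{definition}[Adjacency tensor \cite{bcm}]
Let $r\ge 2$ be at least the rank of $H$. The set $\beta_r(e)$ of \emph{blowups} of $e$ consists of the $r$-tuples whose set of entries is exactly $e$. The order $r$ \emph{adjacency tensor} $\A_r$ has entry $|e|/|\beta_r(e)|$ at each blowup of each $e\in E$, and is zero elsewhere.
\end{definition}

If $\mathcal D$ is the diagonal tensor of degrees, the \emph{Laplacian} and \emph{signless Laplacian} are $\mathcal D-\A_r$ and $\mathcal D+\A_r$. The \emph{normalized Laplacian} $\LL_r$ has ones on the diagonal, entry $-(\A_r)_{v_1\dots v_r}\prod_j d(v_j)^{-1/r}$ at each blowup, and zeros elsewhere.

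For an order $r$ tensor $\T$, let $(\T x^{q})_v=\sum \T_{v v_2\dots v_r}x_{v_2}\cdots x_{v_r}$ and $\T x^r=\sum_v x_v(\T x^q)_v$. A number $\mu\in\C$ is an \emph{eigenvalue} if some nonzero $x\in\C^V$ satisfies $(\T x^{q})_v=\mu x_v^{q}$ for all $v$. We use the following standard facts about the characteristic polynomial $\chi_{\T}$ \cite{hhlq,qi,shao}.
\begin{itemize}
\item[(F1)] It is monic of degree $nq^{n-1}$, its coefficients are polynomials in the entries of $\T$, and its roots are exactly the eigenvalues.
\item[(F2)] It is unchanged by relabeling $V$ and by \emph{diagonal similarity}, which multiplies each entry $\T_{v_1\dots v_r}$ by $t_{v_1}^{-q}t_{v_2}\cdots t_{v_r}$ for nonzero numbers $t_v$.
\item[(F3)] If $\T$ is block diagonal with blocks $\T_j$ of dimension $n_j$, then $\chi_\T=\prod_j\chi_{\T_j}^{\,q^{n-n_j}}$.
\end{itemize}
Two tensors of the same order are \emph{cospectral} if their characteristic polynomials agree. To handle all four tensors together, we allow edge-dependent vertex weights as in \cite{chitra}.

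\begin{definition}
A \emph{weighted hypergraph} has a weight $\alpha_{v,e}>0$ on each incidence and a weight $c_v\in\R$ on each vertex. Isomorphisms must preserve these weights. Its tensor $\T_r=\T_r(H)$ has diagonal entries $c_v$, entry $\alpha_{v_1,e}|e|/|\beta_r(e)|$ at each $(v_1,\dots,v_r)\in\beta_r(e)$, and zeros elsewhere.
\end{definition}

Taking $\alpha=1$ and $c_v=0$, $d(v)$, or $-d(v)$ gives the adjacency tensor, the signless Laplacian, or the negative of the Laplacian. Taking $\alpha_{v,e}=1/d(v)$ and $c=0$ gives a tensor diagonally similar to $\mathcal I-\LL_r$, where $\mathcal I$ is the identity tensor.

Our starting point is the subset expansion used for computation in \cite{aay}. At high order, a single term of it dominates.

\begin{lemma}\label{lem:lead}
Let $n\ge2$ and $\gamma=1-1/n$. Uniformly in $x\in\C^V$,
\[
(\T_r x^q)_v=c_vx_v^q+\sum_{e\in E(v)}\alpha_{v,e}\av{x}_e^{\,q}+O\bigl(\gamma^r\|x\|_\infty^q\bigr).
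\]
\end{lemma}

\begin{proof}
By inclusion and exclusion, the sum of $x_{v_2}\cdots x_{v_r}$ over the blowups of $e$ that start with $v$ is
\[
\sum_{v\in S\subseteq e}(-1)^{|e\setminus S|}\Bigl(\sum_{u\in S}x_u\Bigr)^q=|e|^q\Bigl(\av{x}_e^{\,q}+O\bigl(\gamma^r\|x\|_\infty^q\bigr)\Bigr).
\]
Setting $x=\one$ gives $|\beta_r(e)|/|e|=|e|^q(1+O(\gamma^r))$. Divide the first expression by the second.
\end{proof}

Lastly, we need the functional form of Schanuel's conjecture.

\begin{theorem}[Ax \cite{ax}]\label{thm:ax}
Let $t_1,\dots,t_d$ be complex power series in finitely many variables that have no constant terms and are linearly independent over $\Q$. Then the transcendence degree of $\C(t_1,\dots,t_d,\exp t_1,\dots,\exp t_d)$ over $\C$ is at least $d$ plus the rank of the Jacobian matrix of $(t_1,\dots,t_d)$.
\end{theorem}

\section{Spectral determination of hypergraphs}\label{sec:main}

Our main result is the following.

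\begin{theorem}\label{thm:main}
For every $n$ there is an $r_0(n)\ge n$ with the following property. Let $r\ge r_0(n)$, let $H$ be a hypergraph on $n$ vertices, and let $H'$ be any hypergraph of rank at most $r$. If the order $r$ adjacency tensors of $H$ and $H'$ are cospectral, then $H$ and $H'$ are isomorphic. The same holds for the Laplacian, signless Laplacian, and normalized Laplacian tensors.
\end{theorem}

By (F1), cospectral hypergraphs have the same number of vertices. There are only finitely many hypergraphs on $n$ vertices, so Theorem \ref{thm:main} follows from part (a) of the next statement. Part (b) shows that, for connected hypergraphs, neither multiplicities nor exact values are needed.

\begin{theorem}\label{thm:weighted}
Let $H$ and $H'$ be nonisomorphic weighted hypergraphs.
\begin{itemize}
\item[(a)] The tensors $\T_r(H)$ and $\T_r(H')$ are cospectral for only finitely many $r$.
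\item[(b)] If $H$ and $H'$ are connected, then there is a $C$ such that, for all large $r$, one of the two tensors has an eigenvalue at distance at least $r^{-C}$ from every eigenvalue of the other.
\end{itemize}
\end{theorem}

In Sections \ref{sec:twist} to \ref{sec:read}, every hypergraph is weighted, is connected, and has at least two vertices. Objects attached to $H'$ carry a prime.

\subsection{The twisted Perron root}\label{sec:twist}

Consider first a single edge $e=\{1,2\}$, and ignore the error term in Lemma \ref{lem:lead}. The eigenvalue equations $\av{x}_e^{\,q}=\mu x_1^q=\mu x_2^q$ are solved by $x=(1,\exp(2\pi\ii k/q))$ and $\mu=(-1)^k\cos^q(\pi k/q)$ for $k\in\Z$. When $k$ is even, $\mu$ is the value of
\[
\cosh(s\xi/2)^{1/s}\qquad\text{at}\qquad \xi=2\pi\ii k,\quad s=1/q .
\]
We now construct such a function for every $H$. Let
\[
\psi_e(z,s)=\frac1s\log\av{\exp(sz)}_e=\av{z}_e+\frac s2\Var_e(z)+\cdots .
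\]
This function is real analytic for real $(z,s)$ and holomorphic for $|s|\,\|z\|_\infty<1/2$, and its Taylor coefficients in $s$ are polynomials in $z$. For real $z$ and $s\ge0$, it is strictly increasing in each $z_v$ with $v\in e$, and it is at least $\av{z}_e$. Define
\begin{equation}\label{eq:phi}
\Phi_v(w;\xi,s)=c_v+\sum_{e\in E(v)}\alpha_{v,e}\exp\bigl(\psi_e(\xi+w,s)-\av{\xi}_e-w_v\bigr).
\end{equation}
Adding a constant vector to $w$ or to $\xi$ does not change $\Phi$. We therefore fix a vertex $o$ and work in $W=\{z\in\R^V:z_o=0\}$ and its complexification $W_\C$.

The first part of the next lemma is a case of nonlinear Perron--Frobenius theory \cite{gg}. We include a short proof.

\begin{lemma}\label{lem:perron}
\leavevmode
\begin{itemize}
\item[(a)] For $\xi\in W$ and $s\ge0$, the equation $\Phi(w;\xi,s)=\lambda\one$ has exactly one solution $(w,\lambda)\in W\times\R$. The resulting function $\lambda(\xi,s)$ is real analytic on $W\times[0,\infty)$, and
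\begin{equation}\label{eq:cw}
\lambda(\xi,s)\le\max_v\Phi_v(u;\xi,s)\qquad\text{for all }u\in\R^V.
\end{equation}
\item[(b)] The solution $(w^*,\rho)$ at $s=0$ does not depend on $\xi$. For $\xi$ in any fixed ball about the origin of $W_\C$, the solution extends holomorphically to all small complex $s$, and
\[
\lambda(\xi,s)=\rho+\sum_{j\ge1}P_j(\xi)s^j
\]
for polynomials $P_j$. Moreover, $P_1(\xi)=Q(\xi+w^*)$ for a positive definite real quadratic form $Q$ on $W$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) An upper bound on $\max_v\Phi_v(w)$ gives an upper bound on $\av{w}_e-w_v$ for every incidence. These numbers sum to zero over $v\in e$, so they are bounded, and by connectivity so is $w\in W$. Hence $\max_v\Phi_v$ attains its minimum. Choose a minimizer for which the set $S$ of vertices attaining the maximum is as small as possible. If $S\ne V$, some $t\notin S$ has a neighbor in $S$. Lowering $w_t$ slightly lowers $\Phi$ strictly at that neighbor, and it raises only $\Phi_t$, which stays below the maximum. This either lowers the maximum or shrinks $S$, a contradiction. So $S=V$ and we have a solution $(w,\lambda)$.

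Given $u$, let $v$ maximize $w_v-u_v$. By monotonicity, $\Phi_v(w)\le\Phi_v(u)$, with equality only if every neighbor of $v$ is also a maximizer. This proves \eqref{eq:cw}. It follows that any two solutions have the same $\lambda$, and then, by connectivity, the same $w$.

The Jacobian $B=\partial\Phi/\partial w$ has zero row sums. Its off-diagonal entries are positive at pairs of neighbors and zero otherwise. It is thus the generator of an irreducible Markov chain: its kernel consists of the constant vectors, and $p^TB=0$ for a positive probability vector $p$. Consequently the map
\begin{equation}\label{eq:deriv}
(h,\nu)\mapsto Bh-\nu\one
\end{equation}
from $W\times\R$ to $\R^V$ is invertible. Analyticity follows from the implicit function theorem and uniqueness.

(b) At $s=0$, the function \eqref{eq:phi} becomes
\[
G_v(w)=c_v+\sum_{e\in E(v)}\alpha_{v,e}\exp\bigl(\av{w}_e-w_v\bigr),
\]
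whatever $\xi\in W_\C$ is. From here on, $B$ and $p$ refer to $G$ at $w^*$, and we put $a_{v,e}=\alpha_{v,e}\exp(\av{w^*}_e-w^*_v)$. The implicit function theorem applies uniformly for bounded $\xi$ and gives the extension.

Write $w=w^*+\sum_{j\ge1}w^{(j)}s^j$. Comparing coefficients of $s^j$ expresses $Bw^{(j)}-P_j\one$ as a polynomial in $\xi$ and $w^{(1)},\dots,w^{(j-1)}$. By induction, $w^{(j)}$ and $P_j$ are polynomials in $\xi$. For $j=1$ the equation is
\[
(Bw^{(1)})_v+\frac12\sum_{e\in E(v)}a_{v,e}\Var_e(\xi+w^*)=P_1(\xi).
\]
Averaging against $p$ gives $P_1(\xi)=Q(\xi+w^*)$, where
\begin{equation}\label{eq:Q}
Q(z)=\frac12\sum_{v}\sum_{e\in E(v)}p_v\,a_{v,e}\Var_e(z).
\end{equation}
This form is positive definite on $W$ because $H$ is connected.
\end{proof}

We call $\lambda(\xi,s)$ the \emph{twisted Perron root} of $H$.

\subsection{A lattice of eigenvalues}

The parity condition for a single edge generalizes to the lattice
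\[
\Lambda=\{k\in W\cap\Z^V:\av{k}_e\in\Z\text{ for all }e\in E\},
\]
which has full rank in $W$. We show that $\Lambda$ indexes the entire right edge of the spectrum.

\begin{proposition}\label{prop:lattice}
Put $s=1/q$.
\begin{itemize}
\item[(a)] For each $k\in\Lambda$ and all large $r$, the tensor $\T_r$ has an eigenvalue
\[
\mu_k(r)=\lambda(2\pi\ii k,s)+O(\gamma^r).
\]
\item[(b)] Suppose that, along a sequence of orders $r\to\infty$, we have numbers $\mu\in\C$ and vectors $x$ with $\|x\|_\infty=1$ such that
\[
\re\mu\ge\rho-O(s)\qquad\text{and}\qquad \varepsilon_r:=\max_v\bigl|(\T_rx^q)_v-\mu x_v^q\bigr|=O(s).
\]
Then there is a fixed $k\in\Lambda$ such that $|\mu-\mu_k(r)|=O(\varepsilon_r)$ along a subsequence. In particular, if the $(\mu,x)$ are eigenpairs, then $\mu=\mu_k(r)$ along that subsequence.
\end{itemize}
\end{proposition}

\begin{proof}
(a) For $(w,\nu)\in W_\C\times\C$, set $x=\exp(s(2\pi\ii k+w))$ and $F_r(w,\nu)_v=(\T_rx^q)_v/x_v^q-\nu$. Since $k\in\Lambda$, we have $x_v^q=\exp(w_v)$ and $\exp(\av{2\pi\ii k}_e)=1$. Lemma \ref{lem:lead} therefore gives
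\[
F_r(w,\nu)=\Phi(w;2\pi\ii k,s)-\nu\one+O(\gamma^r),
\]
uniformly on bounded sets. So the holomorphic maps $F_r$ converge to $G(w)-\nu\one$ locally uniformly, together with their derivatives.

The limit vanishes at $(w^*,\rho)$, where its derivative $D$ is the invertible map \eqref{eq:deriv}. Hence there is a closed ball $N$ about $(w^*,\rho)$ such that, for large $r$, the map $\mathrm{id}-D^{-1}F_r$ sends $N$ into itself and is $\frac12$-Lipschitz there. Thus $F_r$ has exactly one zero in $N$. Its last coordinate is an eigenvalue, which we take as the definition of $\mu_k(r)$. The contraction property also gives
\begin{equation}\label{eq:stable}
|\nu-\mu_k(r)|=O\bigl(\|F_r(w,\nu)\|\bigr)\qquad\text{for all }(w,\nu)\in N.
\end{equation}
Apply this to the solution from Lemma \ref{lem:perron}(b) at $\xi=2\pi\ii k$.

(b) We pass to subsequences freely. The equation at a vertex with $|x_v|=1$ shows that $\mu$ is bounded, so we may assume $\mu\to\mu_\infty$. We may also assume $|x_v|^q\to y_v$ for each $v$, and then $\max_v y_v=1$. By Lemma \ref{lem:lead},
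\begin{equation}\label{eq:modulus}
(\re\mu-c_v)\,|x_v|^q\le\sum_{e\in E(v)}\alpha_{v,e}\,|\av{x}_e|^q+O(s).
\end{equation}

\emph{Step 1: the moduli.} The number $\av{|x|}_e^{\,q}$ is the power mean with exponent $s$ of the numbers $|x_u|^q$, $u\in e$. Power means are monotone in their arguments and tend to the geometric mean as $s\to0$. Hence \eqref{eq:modulus} gives
\[
(\rho-c_v)\,y_v\le\sum_{e\in E(v)}\alpha_{v,e}\prod_{u\in e}y_u^{1/|e|}.
\]
The vector $y^*=\exp(w^*)$ satisfies these relations with equality. So if $v$ maximizes $y_v/y^*_v$, then all of its neighbors do too. By connectivity, $y$ is a positive multiple of $y^*$.

We may therefore rescale $x$ so that $x_o=1$, which changes $\varepsilon_r$ by a bounded factor. Write
\[
x=\exp\bigl(s(w^*+h)+\ii\theta\bigr),\qquad h,\theta\in W,\quad \theta_v\in(-\pi,\pi].
\]
Then $h\to0$.

\emph{Step 2: the phases.} Let $\eta_e=\bigl(|\av{x}_e|/\av{|x|}_e\bigr)^q\in[0,1]$ and
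\[
\Delta_v=\sum_{e\in E(v)}a_{v,e}\exp\bigl(\av{h}_e-h_v\bigr)(1-\eta_e)\ \ge\ 0.
\]
Divide \eqref{eq:modulus} by $|x_v|^q$ and use $\psi_e(z,s)=\av{z}_e+O(s)$ for bounded $z$. This gives $\rho\le G_v(w^*+h)-\Delta_v+O(s)$. Expanding $G$ at $w^*$, we obtain
\[
(Bh)_v\ge\Delta_v-O\bigl(s+\|h\|^2\bigr).
\]
Since $p^TBh=0$ and $p$ is positive, both $\Delta$ and $Bh$ are $O(s+\|h\|^2)$. As $B$ is injective on $W$ and $h\to0$, we get $h=O(s)$ and then $\Delta=O(s)$. Thus $\eta_e=1-O(s)$ and $\eta_e^{2s}=1-O(s^2)$, so
\[
\frac1{|e|^2}\sum_{u,v\in e}|x_u||x_v|\bigl(1-\cos(\theta_u-\theta_v)\bigr)=\av{|x|}_e^{\,2}-|\av{x}_e|^2=O(s^2).
\]
Every $|x_v|$ tends to $1$, so the phases of neighbors differ by $O(s)$ modulo $2\pi$. Connectivity and $\theta_o=0$ give $\theta=O(s)$.

\emph{Step 3: the lattice point.} We may now assume $\theta/s\to\phi\in W$. Dividing the approximate eigenvalue equation by $x_v^q$ and taking limits gives
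\[
\mu_\infty=c_v+\sum_{e\in E(v)}a_{v,e}\exp\bigl(\ii(\av{\phi}_e-\phi_v)\bigr).
\]
But $\re\mu_\infty\ge\rho=c_v+\sum_{e\in E(v)}a_{v,e}$. Hence $\mu_\infty=\rho$, and $\av{\phi}_e-\phi_v\in2\pi\Z$ for every incidence. By connectivity and $\phi_o=0$, we have $\phi=2\pi k$ with $k\in\Lambda$.

Put $w=w^*+h+\ii(\theta/s-\phi)$. Then $x=\exp(s(2\pi\ii k+w))$ and $(w,\mu)\to(w^*,\rho)$, while $F_r(w,\mu)=O(\varepsilon_r)$. The claim follows from \eqref{eq:stable}.
\end{proof}

\subsection{Recovering the incidences}\label{sec:read}

The spectrum samples $\lambda(\xi,s)$ at imaginary $\xi$ and small $s$, whereas the hypergraph is easiest to see at real $\xi$. There, the limit $s\to\infty$ groups the incidences by vertex, and a rescaled limit $s\to0$ groups them by hyperedge.

\begin{lemma}\label{lem:decode}
Let $M:W\to W'$ be a linear bijection. If $\lambda(\xi,s)=\lambda'(M\xi,s)$ for all $\xi\in W$ and $s\ge0$, then $H$ and $H'$ are isomorphic as weighted hypergraphs.
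\end{lemma}

\begin{proof}
For each incidence, let $\ell_{v,e}(\xi)=\xi_v-\av{\xi}_e$. This form vanishes on constant vectors, its support is $e$, and its only positive coefficient is at $v$. So the forms $\ell_{v,e}$ are nonzero and pairwise distinct on $W$. Define
\[
f_v=c_v+\sum_{e\in E(v)}\alpha_{v,e}\exp(\ell_{v,e}),\qquad g_e=\frac1{|e|}\sum_{v\in e}\exp(\ell_{v,e}).
\]
We claim that, for nonzero $\xi\in W$,
\begin{equation}\label{eq:limits}
\lim_{s\to\infty}\lambda(\xi,s)=\max_vf_v(\xi),\qquad \lim_{s\downarrow0}\lambda(\xi/s,s)^s=\max_eg_e(\xi).
\end{equation}
For the first limit, \eqref{eq:cw} with $u=-\xi$ gives $\lambda(\xi,s)\le\max_vf_v(\xi)$. In the other direction, $\psi_e(z,s)\ge z_v-s^{-1}\log|e|$ for $v\in e$. So for every $v$,
\[
\lambda(\xi,s)\ge c_v+\sum_{e\in E(v)}\alpha_{v,e}\,|e|^{-1/s}\exp(\ell_{v,e}(\xi)).
\]
For the second limit, \eqref{eq:cw} with $u=0$ gives
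\[
\lambda(\xi/s,s)\le\max_v\Bigl(c_v+\sum_{e\in E(v)}\alpha_{v,e}\,g_e(\xi)^{1/s}\Bigr).
\]
Conversely, given $e$, let $v$ be a vertex of $e$ at which the solution $w$ is smallest. Then $\lambda(\xi/s,s)\ge c_v+\alpha_{v,e}\,g_e(\xi)^{1/s}$. The inequality of arithmetic and geometric means gives $\max_eg_e(\xi)>1$, and \eqref{eq:limits} follows.

Next, we show that each $\ell_{v,e}$ strictly exceeds all the other forms at some point. Put $\xi_v=1$, put $\xi=0$ on $e\setminus\{v\}$, and put $\xi=3/4$ outside $e$. Then $\ell_{v,e}(\xi)=1-1/|e|\ge1/2$. Consider an incidence $(u,\tilde e)$, where $\tilde e$ has $j$ vertices of value $0$ and $l$ vertices of value $3/4$. Note that $j/(j+1)\le1-1/|e|$. There are three cases.
\begin{itemize}
\item If $\xi_u=0$, then $\ell_{u,\tilde e}(\xi)\le0$.
\item If $\xi_u=3/4$, then $\ell_{u,\tilde e}(\xi)\le\frac34\cdot\frac{j}{j+1}$.
\item If $u=v$, then $\ell_{u,\tilde e}(\xi)=\frac{j+l/4}{j+1+l}$, a weighted mean of $\frac j{j+1}$ and $\frac14$. It equals $1-1/|e|$ only if $l=0$ and $j=|e|-1$, that is, only if $\tilde e=e$.
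\end{itemize}
Shift $\xi$ by a constant vector into $W$. Near a large positive multiple of $\xi$, the function $f_v$ is then the largest of the $f$'s, and $g_e$ is the largest of the $g$'s.

By \eqref{eq:limits}, $\max_vf_v=\max_{v'}f'_{v'}\circ M$ away from the origin. So each $f_v$ agrees with some $f'_{v'}\circ M$ on a nonempty open set, and hence everywhere. The same holds with $H$ and $H'$ exchanged, and likewise for the $g_e$. Exponentials of distinct linear forms are linearly independent, so the $f_v$ are pairwise distinct, as are the $g_e$. We obtain bijections $v\mapsto v'$ and $e\mapsto e'$ with $f_v=f'_{v'}\circ M$ and $g_e=g'_{e'}\circ M$.

Finally, $v\in e$ exactly when some exponential occurs in both $f_v$ and $g_e$. Its coefficient in $f_v$ is $\alpha_{v,e}$, and the constant term of $f_v$ is $c_v$. So the two bijections form an isomorphism.
\end{proof}

To use this lemma we need a linear map $M$, but a matching between two spectra comes with no structure at all. The next lemma supplies the linearity.

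\begin{lemma}\label{lem:linear}
Suppose $\rho=\rho'$, and consider the algebraic set
\[
Z=\{(\xi,\xi')\in W_\C\times W'_\C:\ P_j(\xi)=P'_j(\xi')\text{ for all }j\ge1\}.
\]
Every irreducible component of $Z$ is a translate of a linear subspace defined over $\Q$.
\end{lemma}

\begin{proof}
Let $Y$ be a component. We may assume it has positive dimension. Let $X$ be the smallest translate of a rational subspace that contains $Y$, and choose a smooth point $z^0$ of $Y$. Write the points of $X$ as $z^0+t_1b_1+\dots+t_db_d$, where the $b_j$ are linearly independent integer vectors whose entries are divisible by all hyperedge sizes of $H$ and $H'$.

By the minimality of $X$, the functions $t_1,\dots,t_d$ are linearly independent over $\Q$ on $Y$. They generate a field of transcendence degree $\dim Y$, and their Jacobian in local coordinates on $Y$ at $z^0$ has rank $\dim Y$. By Theorem \ref{thm:ax}, the functions $\exp t_j$ are algebraically independent on $Y$. In other words, no nonzero element of the ring
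\[
\mathcal R=\C[\exp(\pm t_1),\dots,\exp(\pm t_d)]
\]
vanishes on a neighborhood of $z^0$ in $Y$.

Fix an open ball $U\subset X$ about $z^0$. For every large integer $q$, the functions $\lambda(\xi,1/q)$ and $\lambda'(\xi',1/q)$ are holomorphic on $U$. Substituting $x=\exp((\xi+w)/q)$ in \eqref{eq:phi} gives
\[
c_vx_v^q+\sum_{e\in E(v)}\alpha_{v,e}\exp\bigl(\xi_v-\av{\xi}_e\bigr)\av{x}_e^{\,q}=\lambda(\xi,1/q)\,x_v^q .
\]
So $\lambda(\xi,1/q)$ is an eigenvalue of an order $q+1$ tensor with entries in $\mathcal R$. By (F1), it is integral over $\mathcal R$. The same is true of $\lambda'(\xi',1/q)$, and hence of the difference $\delta_q=\lambda(\xi,1/q)-\lambda'(\xi',1/q)$.

Suppose $\delta_q$ is not identically zero on $U$. The holomorphic functions on $U$ form an integral domain. So a monic equation of least degree for $\delta_q$ over $\mathcal R$ has a nonzero constant term. Since $Y\subseteq Z$, the function $\delta_q$ vanishes on $Y\cap U$, and then so does this constant term. That is impossible.

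Thus $\delta_q\equiv0$ on $U$ for all large $q$. The identity theorem in $s$ gives $U\subseteq Z$, and hence $X\subseteq Z$. Since $X$ is irreducible and contains the component $Y$, we have $X=Y$.
\end{proof}

\subsection{Proof of the main theorem}

For a single vertex of weight $c$, put $\rho=c$; this is its only eigenvalue. We compare connected weighted hypergraphs by the lexicographic order on the pairs $(\rho,n)$. Some such order is necessary, since every eigenvalue of a triangle, for example, is also an eigenvalue of the hexagon that covers it.

\begin{proposition}\label{prop:private}
Let $H$ be a connected weighted hypergraph. Let $\mathcal F$ be a finite set of connected weighted hypergraphs $H'$, none isomorphic to $H$, with $(\rho',n')\le(\rho,n)$. Then there is a $C$ such that, for all large $r$, some eigenvalue of $\T_r(H)$ is at distance at least $r^{-C}$ from every eigenvalue of every $\T_r(H')$ with $H'\in\mathcal F$. If $n\ge2$, this eigenvalue can be taken to be $\mu_k(r)$ for a fixed $k\in\Lambda$.
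\end{proposition}

\begin{proof}
By Proposition \ref{prop:lattice}(b), all eigenvalues of $\T_r(H')$ have real part at most $\rho'+o(1)$. So if $\rho'<\rho$, they stay a fixed distance away from any sequence tending to $\rho$. This settles the case $n=1$. From now on we assume $n\ge2$ and consider only those $H'$ with $\rho'=\rho$.

Fix such an $H'$ with $n'\ge2$. Call $k\in\Lambda$ \emph{bad} if $(2\pi\ii k,2\pi\ii k')\in Z$ for some $k'\in\Lambda'$. We claim that the bad vectors lie in finitely many proper affine subspaces of $W$.

Suppose not. The set $Z$ has finitely many components, so by Lemma \ref{lem:linear} one of them contains a purely imaginary point and projects onto $W_\C$. This component is a translate of a subspace defined over $\Q$. It therefore contains the graph of a map $\xi\mapsto M\xi+b$, where $M:W\to W'$ is real linear and $b$ is purely imaginary. Equating $P_1$ and $P_1'$ gives
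\[
Q(\xi+w^*)=Q'(M\xi+b+w'^*)\qquad\text{for all }\xi\in W_\C.
\]
The quadratic terms give $Q=Q'\circ M$, so $M$ is injective. Since $n'\le n$, it is bijective. The linear terms then give $Mw^*=b+w'^*$. So $b$ is real as well as imaginary, and $b=0$.

Thus $\lambda(\xi,s)=\lambda'(M\xi,s)$ for bounded $\xi$ and small $s$. By real analyticity, the identity holds on all of $W\times[0,\infty)$. Lemma \ref{lem:decode} now shows that $H'$ is isomorphic to $H$. This contradiction proves the claim.

If $n'=1$, call $k$ bad when $P_1(2\pi\ii k)=0$. There are only finitely many such $k$, because
\begin{equation}\label{eq:realpart}
\re P_1(2\pi\ii k)=Q(w^*)-4\pi^2Q(k).
\end{equation}

A lattice of full rank is not covered by finitely many proper affine subspaces. So we can choose $k\in\Lambda$ that is not bad for any $H'$. If $n'=1$, the distance from $\mu_k(r)$ to the only eigenvalue $\rho$ of $H'$ is then of order $1/r$.

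Now let $n'\ge2$. By \eqref{eq:realpart} for $H'$, only finitely many $k'\in\Lambda'$ have $P'_1(2\pi\ii k')=P_1(2\pi\ii k)$. Since $k$ is not bad, there is an integer $C\ge2$ such that, for \emph{every} $k'\in\Lambda'$, the series $\lambda(2\pi\ii k,s)$ and $\lambda'(2\pi\ii k',s)$ differ in some coefficient of degree less than $C$.

Suppose $\T_r(H')$ has an eigenvalue within $r^{-C}$ of $\mu_k(r)$ for infinitely many $r$. By Proposition \ref{prop:lattice}(b), these eigenvalues equal $\mu'_{k'}(r)$ for a fixed $k'$ along a subsequence. By part (a) of that proposition, the two series then agree in all degrees less than $C$, a contradiction. Take the largest $C$ over $\mathcal F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
Part (b) is Proposition \ref{prop:private}, applied to whichever hypergraph has the larger pair $(\rho,n)$.

For part (a), we may assume by (F1) that $H$ and $H'$ have the same number of vertices. Factor both characteristic polynomials over connected components using (F3). Isomorphic components on the two sides contribute equal factors, so we cancel them in pairs. Some components remain, and no remaining component of $H$ is isomorphic to a remaining component of $H'$.

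Choose a remaining component with the largest pair $(\rho,n)$, say on the side of $H$. Apply Proposition \ref{prop:private} to it, with $\mathcal F$ the set of remaining components of $H'$. For all large $r$, the remaining factor for $H$ has a root that the remaining factor for $H'$ lacks. So the characteristic polynomials differ.
\end{proof}

\section{The high-order spectrum in use}\label{sec:use}

We first draw two consequences of the results above. We then give a separate argument that yields an explicit order for the generalized spectrum. All hypergraphs in this section are unweighted.

\subsection{One large hyperedge reveals the small ones}

In \cite{aay,bcm}, the order of the tensor equals the rank. Our results transfer to that convention as soon as one large hyperedge is present, however it is attached.

\begin{corollary}
Let $H$ and $H'$ be nonisomorphic connected hypergraphs with at least two hyperedges each. Form $H_r$ from $H$ by adding one hyperedge of size $r$, consisting of any subset of $V$ together with new vertices. Form $H'_r$ from $H'$ in the same way. For all large $r$, the order $r$ adjacency tensors of the rank $r$ hypergraphs $H_r$ and $H_r'$ have different sets of eigenvalues.
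\end{corollary}

\begin{proof}
Assume $(\rho',n')\le(\rho,n)$, and take $\mu=\mu_k(r)$ from Proposition \ref{prop:private}. When $r\ge n+2$, extending an eigenvector by zeros shows that $\mu$ is an eigenvalue of $H_r$.

At a vertex $v$ minimizing $w^*$, we have $\rho\ge d(v)\ge1$. If $\rho=1$, then $d(v)=1$ and all neighbors of $v$ are minimizers too, which forces $H$ to be a single hyperedge. So $\rho>1$, and there is a constant $b>1$ with $|\mu|\ge b$ for large $r$.

Suppose $\mu$ is an eigenvalue of $H_r'$ for infinitely many $r$, with eigenvector $x$. Let $\tilde e$ be the added hyperedge, let $j=|\tilde e\cap V'|$, and let $X=\max_{v\in V'}|x_v|$. Each new vertex $u$ satisfies $\mu x_u^r=\prod_{v\in\tilde e}x_v$. So the new coordinates have a common modulus $t$, and $bt^r\le t^{r-j}X^j$. Either $t=0$, or $j\ge1$ and $t\le b^{-1/j}X$. In both cases $X>0$, and we normalize $X=1$.

The added hyperedge then contributes at most $b^{-(r-n')/n'}$ to the equation at each vertex of $V'$. By Proposition \ref{prop:lattice}(b), $\mu$ is exponentially close to an eigenvalue of $\A_r(H')$ along a subsequence. This contradicts the separation $r^{-C}$.
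\end{proof}

\subsection{The spectral gap measures edge connectivity}

Aksoy, Amburg, and Young \cite{aay} point to the need for results like the Cheeger inequality for these tensors. Bounds of that type exist for the analytic connectivity, a variational quantity \cite{guha}. For the actual spectral gap, Proposition \ref{prop:lattice} gives an exact limit.

\begin{corollary}
Let $H$ be connected with $n\ge2$, and let $\mathrm{gap}_r$ be the least real part of a nonzero eigenvalue of $\LL_r$. Then
\[
\lim_{r\to\infty}r\cdot\mathrm{gap}_r=\frac{2\pi^2}{\Vol(H)}\ \min_{0\ne k\in\Lambda}\ \sum_{e\in E}|e|\Var_e(k).
\]
If $H$ is a graph, the limit is $2\pi^2/|E|$ times its edge connectivity.
\end{corollary}

\begin{proof}
Take $\alpha_{v,e}=1/d(v)$ and $c=0$. Then $w^*=0$, $\rho=1$, and $p_v=d(v)/\Vol(H)$. By \eqref{eq:Q},
\[
1-\mu_k(r)=\frac{2\pi^2}{q\Vol(H)}\sum_e|e|\Var_e(k)+O(r^{-2}).
\]
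This gives the upper bound on the limit. The all-ones vector is an exact eigenvector of $\T_r$, so $\mu_0(r)=1$. By Proposition \ref{prop:lattice}(b), every sequence of orders therefore has a subsequence along which the gap is attained at $1-\mu_k(r)$ for a fixed $k\ne0$. This gives the lower bound.

For a graph, $\Lambda$ consists of the vectors $k=2z$ with $z\in W\cap\Z^V$, and $\Var_{\{u,v\}}(k)=(z_u-z_v)^2$. Up to scaling, this is the lattice of integral cuts \cite{bhn}. For $z\ne0$, the sum $\sum_{\{u,v\}\in E}(z_u-z_v)^2$ is at least the number of edges leaving the set on which $z$ is largest. Equality holds for indicator vectors, so the minimum is the edge connectivity.
\end{proof}

The cycle and the complete graph on $n\ge3$ vertices both have limit $4\pi^2/n$. So the limiting gap does not distinguish graphs of low conductance from graphs of high conductance, even though the eigenvalues beyond it determine the graph.

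\subsection{Polynomial order suffices for the generalized spectrum}

Let $\J$ be the all-ones tensor of order $r$. As for matrices, we call the spectra of $\A_r+t\J$, as $t$ varies, the \emph{generalized spectrum}. At order $2$, it is preserved by Godsil--McKay switching \cite{gm,vdh}.

\begin{theorem}\label{thm:explicit}
Let $2\le\kappa\le n$, let $q\ge n^{15\kappa}$ be prime, and let $r=q+1$. For all sufficiently large $t$, any two hypergraphs with $n$ vertices and rank at most $\kappa$ for which $\A_r+t\J$ has the same set of eigenvalues are isomorphic.
\end{theorem}

\begin{proof}
There are finitely many pairs of hypergraphs. So it suffices to show that $H$ and $H'$ are isomorphic whenever $\J+\epsilon\A_r$ and $\J+\epsilon\A'_r$ have the same eigenvalues along a sequence $\epsilon\downarrow0$.

\emph{Step 1: first-order perturbation.} Write $\sigma(x)=\sum_vx_v$, and let $\zeta$ be a vector of $q$th roots of unity. Since $q$ is prime, every rational linear relation among the $q$th roots of unity is a multiple of the relation that their sum is zero. As $q>n$, it follows that $\sigma(\zeta)\ne0$ and that $\sigma(\zeta)$ determines the multiset of entries of $\zeta$.

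By the implicit function theorem, the system
\begin{equation}\label{eq:tele}
x_v^q=1+\epsilon\,(\A_rx^q)_v/\sigma(x)^q\qquad(v\in V)
\end{equation}
has a locally unique analytic solution $x(\epsilon)$ with $x(0)=\zeta$. It is an eigenvector of $\J+\epsilon\A_r$. Differentiating \eqref{eq:tele} shows that its eigenvalue is
\begin{equation}\label{eq:first}
\sigma(x(\epsilon))^q=\sigma(\zeta)^q+\epsilon\,\A_r\zeta^r/\sigma(\zeta)+O(\epsilon^2).
\end{equation}

Take unit eigenvectors $x'$ of $\J+\epsilon\A_r'$ for these eigenvalues. A subsequence converges to an eigenvector of $\J$ with nonzero eigenvalue, on which $\sigma$ cannot vanish. So we may rescale $x'$ to satisfy $\sigma(x')=\sigma(x(\epsilon))$. Then $x'$ solves \eqref{eq:tele} for $H'$, and it converges to a vector $\zeta'$ of $q$th roots of unity with $\sigma(\zeta')=\sigma(\zeta)$. After relabeling $H'$, we have $\zeta'=\zeta$. Local uniqueness and \eqref{eq:first} now give $\A_r\zeta^r=\A_r'\zeta^r$. By inclusion and exclusion, this says
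\[
\sum_{e\in E}b_e=\sum_{e\in E'}b_e,\qquad\text{where}\qquad b_e=|e|\,\frac{\sum_{S\subseteq e}(-1)^{|e\setminus S|}\bigl(\sum_{v\in S}\zeta_v\bigr)^r}{\sum_{S\subseteq e}(-1)^{|e\setminus S|}|S|^r}.
\]
It remains to choose $\zeta$ so that the numbers $b_e$, taken over all $e\subseteq V$ with $2\le|e|\le\kappa$, have distinct subset sums.

\emph{Step 2: the choice of $\zeta$.} There are at most $n^\kappa$ such sets, and their quadratic forms $\Var_e$ are distinct. The product of the pairwise differences of these forms is a nonzero polynomial of degree less than $K=n^{2\kappa}$. So for some $k\in\{0,\dots,K\}^V$, the numbers $\Var_e(k)$ are distinct. Since $|e|^2\Var_e(k)$ is an integer, they differ pairwise by at least $\kappa^{-4}$.

Choose $\delta\in(2\pi/q)\Z$ between $1/(2\kappa^2K^2)$ and $1/(\kappa^2K^2)$, and put $\zeta_v=\exp(\ii\delta k_v)$. Expanding the cosines in $|\av{\zeta}_e|^2=|e|^{-2}\sum_{u,v\in e}\cos(\delta(k_u-k_v))$ gives
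\[
0\le|\av{\zeta}_e|^2-\bigl(1-\delta^2\Var_e(k)\bigr)\le\frac{(\delta K)^4}{24}\le\frac{\delta^2}{24\kappa^4}.
\]
Hence the numbers $|\av{\zeta}_e|^2\le1$ differ pairwise by at least $\tau=1/(8\kappa^8K^4)$, and $|\av{\zeta}_e|\ge1-1/(2\kappa)$.

In both the numerator and the denominator of $b_e$, the proper subsets contribute at most $2^\kappa\exp(-r/(2\kappa))\le1/4$ times the modulus of the term $S=e$. Therefore
\[
|\av{\zeta}_e|^r\le|b_e|\le2\kappa\,|\av{\zeta}_e|^r .
\]
Finally, $16\kappa^8\log(4\kappa)\le2^{7\kappa}\le n^{7\kappa}$, so $\exp(r\tau/2)\ge4\kappa$. Any two of the moduli $|b_e|$ thus differ by a factor of at least $2$, and the subset sums are distinct.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

We proved that, at every sufficiently high order, the eigenvalues of the nonuniform adjacency tensor and of its Laplacians are complete isomorphism invariants. In particular, they separate every pair of nonisomorphic Gram mates and every pair of nonisomorphic cospectral graphs. For connected hypergraphs, the distinguishing eigenvalues lie within $O(1/r)$ of the right edge of the spectrum.

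Several questions remain. The first is the growth of $r_0(n)$. Our proof uses compactness and the finiteness of the irreducible decomposition of $Z$, so it gives no explicit bound, and it makes no claim about a given hypergraph at order equal to its own rank. Theorem \ref{thm:explicit} suggests asking whether polynomial order suffices for the ordinary spectrum when the rank is bounded. Second, the spectrum has exponentially many elements, so our theorem is not an efficient isomorphism test. It would be useful to know which features of a hypergraph are visible in the eigenvalues $\mu_k(r)$ for short lattice vectors $k$. Lastly, our eigenvectors are complex, and we do not know whether the eigenvalues with real eigenvectors, or the $Z$-eigenvalues, also determine the hypergraph at high order.

\end{document}
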